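\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NODE}{\textup{NODE}}
\newcommand{\id}{\textup{id}}
\newcommand{\mgen}{m_{\textup{gen}}}
\newcommand{\mapp}{m_{\textup{app}}}
\newcommand{\muni}{m_{\textup{uni}}}

\title{\textbf{Generic Embedding Capabilities of Augmented Neural ODEs}}
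\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuehn and Kuntz showed that a neural ODE of dimension $n+q$ with two affine layers represents every continuous map from $\R^n$ to $\R^q$ exactly. We study the dimension needed by a generic map, in the sense of Baire category. If $n\geq 2q-2$, we prove that it is exactly $n+q$: in smaller dimension a generic map cannot be represented on any open set, even by a non-autonomous vector field. If $q>n\geq 4$, we prove that generic maps are exactly representable on compact sets if and only if the architecture has the universal approximation property. In particular, for these maps the dimension $n+q$ can be replaced by $\max\{2n+1,q\}$. The lower bound rests on a Borsuk-Ulam argument along a level set of the target. The passage from approximation to exact representation uses the compression theorem, unknotting in codimension three, and a realization of homeomorphisms by continuous vector fields.
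\end{abstract}

\section{Introduction}

A residual neural network changes its hidden state by one increment per layer. Replacing the layer index by a continuous time gives a neural ordinary differential equation (neural ODE) \citep{Chen2018}. The input $x$, taken from a non-empty open set $\X\subset\R^n$, is mapped affinely into a phase space $\R^m$. It follows a vector field up to a time $T>0$, and the final state is mapped affinely to $\R^q$. We write $\NODE_m(\X,\R^q)$ for the resulting class of maps.

The universal embedding theorem of \citet{KK} states that this class contains every continuous map if $m\geq n+q$. Their paper ends with two open problems: what non-autonomous vector fields can achieve for $n<m<n+q$, and how exact embedding is related to approximation. We approach both by asking what happens for most targets.

We give $C^0(\X,\R^q)$ the topology of uniform convergence on compact sets. A subset is \emph{residual} if it contains a countable intersection of open dense sets. A property is \emph{generic} if it holds on a residual set.

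\begin{definition}[Embedding and Approximation]
The class $\NODE_m(\X,\R^q)$ has
\begin{itemize}
\item the \emph{universal embedding property} if it equals $C^0(\X,\R^q)$;
\item the \emph{generic embedding property} if for generic $\Psi\in C^0(\X,\R^q)$ and every compact $K\subset\X$ it contains a map $\Phi$ with $\Phi=\Psi$ on $K$;
\item the \emph{universal approximation property} if it is dense in $C^0(\X,\R^q)$.
\end{itemize}
The least $m$ with the respective property is denoted by $\muni(n,q)$, $\mgen(n,q)$ and $\mapp(n,q)$.
\end{definition}

The set $\X$ is arbitrary but fixed. Each property persists when $m$ increases, and
$\mapp\leq\mgen\leq\muni\leq n+q$. We consider three questions.
\begin{itemize}
\item[(Q1)] Is the dimension $n+q$ needed by generic targets, or only by exceptional ones?
\item[(Q2)] Does universal approximation imply exact embedding of generic targets?
\item[(Q3)] How far can the dimension $n+q$ be reduced for generic targets?
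\end{itemize}

\subsection*{Related Work}

\paragraph{Augmented neural ODEs.}
Augmentation was proposed by \citet{Dupont2019}. The theorem of \citet{KK} adapts a construction of \citet{Zhang2020}, in which an autonomous vector field moves $(x,0)$ to $(x,\Psi(x))$.

\paragraph{Minimal width for approximation.}
\citet{Hwang2025a} identified the minimal width of deep leaky ReLU networks with the least $m$ for which projections of smooth embeddings $[0,1]^n\to\R^m$ are dense among maps to $\R^q$. He obtained the upper bound $\max\{2n+1,q\}$ and the value $4$ for $n=q=2$. The lower bound $q+1$ for $n<q\leq2n$ is due to \citet{Kim2024}. \citet{CW} proved the lower bound $n+\min\{n,q\}$ for $n\in\{2,3,4,7,8\}$, using immersions $\R P^{n-1}\to\R^n$. Sharp bounds in the $C^1$ topology for certain pairs $(n,q)$ were given by \citet{Hwang2025b}. The last two papers are the closest predecessors of Section~\ref{sec:lower}. Even submersions appear in both, and \citet{CW} detect double points by a parity count. We use both of these ideas.

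\paragraph{Projected embeddings.}
Whether a map can be completed to an embedding by additional coordinates is a classical problem for generic smooth and piecewise linear (PL) maps \citep{Melikhov2017}. \citet{AM} showed that a stable smooth map can be a uniform limit of maps with this property without having a smooth completion itself. Question (Q2) therefore cannot be settled by simply passing to a limit.

\subsection*{Our Contributions}

\paragraph{The dimension $n+q$ is necessary for generic maps.}
Theorem~\ref{th:lower} gives $\mgen(n,q)=n+q$ for all $n\geq2q-2$. In this range, throughout the regime $m<n+q$, a generic continuous map is not embeddable on any open set. The new ingredient is a perturbation concentrated near one level set of an otherwise uncontrolled continuous map. It removes the restriction to special input dimensions.

\paragraph{Approximation implies exact embedding.}
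Theorem~\ref{th:upper} gives $\mgen(n,q)=\mapp(n,q)$ for all $q>n\geq4$. In this range, every universal approximation theorem yields an exact embedding theorem for generic maps in the same dimension.

\paragraph{Embedding below the dimension $n+q$.}
As a consequence, $\max\{2n+1,q\}$ dimensions suffice for generic maps if $q>n\geq2$. This is less than $n+q$ for $q\geq n+2$, and it is optimal for $q\geq2n+1$.

\subsection*{Structure of the Paper}

Section~\ref{sec:overview} states the results and treats two elementary cases. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:flows} realizes homeomorphisms by continuous vector fields, which is used in Section~\ref{sec:upper} to pass from approximation to embedding.

\section{Overview and Results}\label{sec:overview}

We work in the setting of \citet{KK}. For a vector field $f$ on an open subset of $\R\times\R^m$, let $h_a$ be the classical or Carath\'eodory solution of
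\begin{equation}\label{eq:IVP}
\frac{\mathrm{d}h}{\mathrm{d}t}=f(t,h(t)),\qquad h(0)=a. \tag{IVP}
\end{equation}

\begin{definition}[Neural ODE]
The class $\NODE_m(\X,\R^q)$ consists of the maps
\begin{equation*}
\Phi(x)=\widetilde W h_{Wx+b}(T)+\tilde b,\qquad W\in\R^{m\times n},\ b\in\R^m,\ \widetilde W\in\R^{q\times m},\ \tilde b\in\R^q,
\end{equation*}
subject to the following assumptions for $a\in W\X+b$. The solutions of \eqref{eq:IVP} exist on $[0,T]$, they are unique and distinct solutions never meet, and they depend continuously on $a$.
\end{definition}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the supremum norm. We use the following fact several times.
\begin{itemize}
\item[(B)] Under a continuous open surjection of Polish spaces, preimages and images of residual sets are residual.
\end{itemize}
For preimages this is immediate. The image of a dense $G_\delta$-set is analytic and so has the Baire property \citep{Kechris}. If it were not residual, it would be meager in some non-empty open set, and taking preimages would give a contradiction. By Tietze's theorem, (B) applies to the restriction of continuous maps to a compact subset of their domain.

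\subsection{Completable Maps}

\begin{definition}
Let $K\subset\R^n$ be compact. A map $\psi\in C^0(K,\R^q)$ is \emph{$m$-completable} if $m\geq q$ and $(\psi,e)$ is injective for some $e\in C^0(K,\R^{m-q})$. It is \emph{non-degenerate} if $\psi(K)$ lies in no affine hyperplane, and $K$ contains a closed ball on whose boundary $\psi$ omits its value at the center.
\end{definition}

The polynomial $P(x)\coloneqq(|x|^2,|x|^4,\ldots,|x|^{2q})$ is non-degenerate on every ball around $0$. Non-degeneracy is an open condition. It is also dense if $K$ is a ball or a cube: make $\psi$ constant near an interior point $x_0$ and add a small multiple of $P(x-x_0)$.

\begin{lemma}\label{lem:complete}
If $\Phi\in\NODE_m(\X,\R^q)$ is non-degenerate on a compact set $K\subset\X$, then $\Phi|_K$ is $m$-completable.
\end{lemma}

\begin{proof}
The map $\Phi$ is constant along $\ker W$ and takes values in $\tilde b+\operatorname{im}\widetilde W$. Hence $W$ is injective and $\widetilde W$ is surjective. Thus $G(x)\coloneqq h_{Wx+b}(T)$ is continuous and injective. Let $e$ be the orthogonal projection of $G$ onto $\ker\widetilde W\cong\R^{m-q}$. Then $(\Phi,e)$ is the composition of $G$ with an invertible affine map.
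\end{proof}

The worst case and the Lipschitz case follow quickly, and we record them for comparison with the main theorems. Let $\mathcal L$ be the complete metric space of $1$-Lipschitz maps from the closed unit ball of $\R^n$ to $\R^q$, with the supremum metric.

\begin{proposition}\label{prop:elementary}
Let $n,q\geq1$ and $m<n+q$.
\begin{itemize}
\item[(a)] For $x_0\in\X$, the map $P(\cdot-x_0)$ is not in $\NODE_m(\X,\R^q)$. Hence $\muni(n,q)=n+q$.
\item[(b)] A generic $\Psi\in\mathcal L$ is not the restriction of an $m$-dimensional neural ODE whose vector field is locally Lipschitz in $h$, locally uniformly in $t$.
\end{itemize}
\end{proposition}

\begin{proof}
By the Borsuk-Ulam theorem, a map to $\R^q$ that is constant on a round $(n-1)$-sphere is not $(n+q-1)$-completable. Together with Lemma~\ref{lem:complete}, this proves (a).

Let $\mathcal L_j$ be the set of $\Psi\in\mathcal L$ for which some $\R^{n-1}$-valued map $e$ makes $(\Psi,e)$ bi-Lipschitz with constant $j$. It is closed by the Arzel\`a-Ascoli theorem. The flows in (b) are bi-Lipschitz on compact sets by Gr\"onwall's inequality. So, by the proof of Lemma~\ref{lem:complete}, every non-degenerate $\Psi\in\mathcal L$ represented as in (b) lies in some $\mathcal L_j$.

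The map $r_\delta(x)\coloneqq\max\{0,1-\delta/|x|\}\,x$ is $1$-Lipschitz and vanishes near $0$. Fix $c>0$ with $cP\in\mathcal L$. For $\Psi\in\mathcal L$, the maps $(1-\delta)\Psi\circ r_\delta+\delta cP\in\mathcal L$ tend to $\Psi$ as $\delta\to0$. They are non-degenerate and constant on small spheres. Hence non-degeneracy is open and dense in $\mathcal L$, and each $\mathcal L_j$ is nowhere dense.
\end{proof}

Part (b) depends on the compactness of the set of completions. For continuous maps this compactness is lost, and Corollary~\ref{cor:summary} shows that the analogous statement is false in general.

\subsection{Generic Non-Embeddability}

\begin{definition}
A pair $(n,s)$ with $1\leq s\leq n$ is \emph{admissible} if there is a continuous map $A_0:S^{s-1}\to\R^{n\times s}$ with $A_0(-x)=-A_0(x)$ and $\operatorname{rank}A_0(x)=s$ for all $x$.
\end{definition}

\begin{example}\label{ex:admissible}
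Admissibility persists when $n$ increases or $s$ decreases. Multiplication in the real division algebras, $A_0(x)u=xu$, shows that $(s,s)$ is admissible for $s=1,2,4,8$. An immersion $\R P^{s-1}\to\R^{n-1}$, viewed as an even map $i$ on $S^{s-1}$, makes $(n,s)$ admissible via
\[
A_0(x)u\coloneqq\big(Di(x)(u-\langle u,x\rangle x),\ \langle u,x\rangle\big).
\]
For $s\geq3$, the manifold $\R P^{s-1}$ immerses in $\R^{2s-3}$ \citep{Whitney}. Hence $(n,\lfloor n/2\rfloor+1)$ is admissible for every $n\geq 1$.
\end{example}

Our first main result concerns Question (Q1).

\begin{theorem}[Generic Non-Embeddability]\label{th:lower}
Let $(n,s)$ be admissible and $s\leq q$. A generic $\Psi\in C^0(\X,\R^q)$ satisfies
\[
\Psi|_{\mathcal O}\notin\NODE_m(\mathcal O,\R^q)\qquad\text{for all non-empty open }\mathcal O\subset\X\text{ and all }m<n+s.
\]
In particular, $\mgen(n,q)=n+q$ if $n\geq2q-2$, if $q\leq4\leq n$, or if $q\leq8\leq n$.
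\end{theorem}

The dimension $n+q$ is attained by autonomous vector fields \citep{KK}. In these ranges, time dependence therefore saves no dimension for a generic target.

\subsection{Generic Embedding}

Our second main result concerns Question (Q2).

\begin{theorem}[Generic Embedding]\label{th:upper}
Let $q>n$, and assume that $n\geq4$ or that $m\geq\max\{n+3,5\}$. The following are equivalent.
\begin{itemize}
\item[(i)] $\NODE_m(\X,\R^q)$ has the universal approximation property.
\item[(ii)] The $m$-completable maps are dense in $C^0([0,1]^n,\R^q)$.
\item[(iii)] $\NODE_m(\X,\R^q)$ has the generic embedding property.
\end{itemize}
The vector fields in (iii) can be chosen bounded and continuous on $\R\times\R^m$ and smooth for $t<T$, with a time-$T$ map that is a homeomorphism of $\R^m$.
\end{theorem}

The two theorems give the following bounds for Question (Q3).

\begin{corollary}\label{cor:summary}
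If $q>n\geq2$, then $\mgen(n,q)\leq\max\{2n+1,q\}$. For $n\geq4$ and $s=\lfloor n/2\rfloor+1$,
\begin{align*}
&\mgen(n,q)=n+q &&\text{if } q\leq s,\\
&n+s\leq\mgen(n,q)\leq\min\{n+q,\ \mapp(n,n)+1\} &&\text{if } s<q\leq n,\\
&\max\{n+s,q\}\leq\mgen(n,q)=\mapp(n,q)\leq2n+1 &&\text{if } n<q\leq2n,\\
&\mgen(n,q)=q &&\text{if } q\geq2n+1.
\end{align*}
\end{corollary}

\begin{proof}
By general position, embeddings are dense in $C^0([0,1]^n,\R^m)$ for $m\geq2n+1$. So (ii) holds for $m=\max\{2n+1,q\}$. The lower bounds follow from Theorem~\ref{th:lower} and Lemma~\ref{lem:complete}.

It remains to prove the upper bound $\mapp(n,n)+1$. For $m=\mapp(n,n)$, the $m$-completable maps to $\R^n$ are dense by Lemma~\ref{lem:complete}. Adjoining an arbitrary component shows that the $(m+1)$-completable maps to $\R^{n+1}$ are dense. Thus $\mgen(n,n+1)\leq m+1$. Deleting output components and applying (B) gives $\mgen(n,q)\leq m+1$ for $q\leq n$.
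\end{proof}

\section{Even Submersions: A Generic Obstruction}\label{sec:lower}

Fix an admissible pair $(n,s)$. We split $\R^n=\R^s\times\R^{n-s}$, write $z=(x,y)$ and $w=(w_x,w_y)$, and set $\|w\|\coloneqq\max\{|w_x|,|w_y|\}$. Let
\[
\Sigma\coloneqq\{w:|w_x|=1,\ |w_y|\leq1\},
\]
which is a part of the sphere $\{\|w\|=1\}$. The proof looks for double points along a rescaled copy of this sphere. On $\Sigma$ we prescribe the target by an even submersion. On the rest of the sphere, antipodal points will be far apart and close to one level set, so that the completion already separates them.

\subsection{Parity of Zeros and Even Submersions}

The first lemma is a standard form of the Borsuk-Ulam principle, cf.\ \citet{CW}.

\begin{lemma}\label{lem:parity}
Let $\sigma$ be a smooth involution without fixed points of an open set $O\subset\R^N$, and let $\rho$ be a linear involution of $\R^N$. Let $F_t:O\to\R^N$ be a continuous homotopy with $F_t\circ\sigma=\rho\circ F_t$, whose zero set in $O\times[0,1]$ is compact. If $F_1$ has exactly two zeros and is a local diffeomorphism near them, then $F_0$ has a zero.
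\end{lemma}

\begin{proof}
The maps $F_t$ are sections of the rank $N$ bundle $(O\times\R^N)/(\sigma,\rho)$ over the $N$-manifold $O/\sigma$. The section $F_1$ has a single, transverse zero. Suppose that $F_0$ has none. After a small perturbation near the zero set, the zeros of the homotopy form a compact $1$-manifold \citep{Hirsch}. It has exactly one boundary point, which is impossible.
\end{proof}

\begin{lemma}\label{lem:even}
There are a smooth map $g:\R^n\to\R^s$, a continuous odd map $A:\R^n\to\R^{n\times s}$, and constants $r,\gamma>0$ such that
\begin{align}
|A(w)u|&\leq\tfrac12 &&\text{for }\|w\|=1,\ |u|\leq r,\label{eq:small}\\
\big\langle u,\ g(w+A(w)u)-g(-w+A(w)u)\big\rangle&\geq\gamma &&\text{for }w\in\Sigma,\ |u|=r.\label{eq:positive}
\end{align}
\end{lemma}

\begin{proof}
The manifold $Y\coloneqq\{w:w_x\neq0\}/(w\sim-w)$ is connected and non-compact. The map $(w,v)\mapsto A_0(w_x/|w_x|)^\top v$ is invariant under $(w,v)\mapsto(-w,-v)$, so it defines a fiberwise linear surjection $TY\to\R^s$. By the theorem of \citet{Phillips}, an open manifold with such a surjection admits a submersion to $\R^s$. Lift this submersion and multiply it by a cutoff function of $|w_x|$. This gives a smooth even map $g$ on $\R^n$ whose derivative has rank $s$ on $\Sigma$.

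The map $A\coloneqq Dg^\top$ is odd. Since $g(-w+A(w)u)=g(w-A(w)u)$, the left side of \eqref{eq:positive} equals $2|A(w)u|^2+O(|u|^3)$, uniformly on $\Sigma$. Both claims follow for small $r$.
\end{proof}

\subsection{Perturbation Along a Level Set}

Let $B\coloneqq\{(x,y):|x|\leq1,\ |y|\leq2\}$ and define the open set
\[
\mathcal U\coloneqq\{\psi\in C^0(B,\R^s):|\psi(x,y)-x|<\tfrac12\text{ on }B\}.
\]
For $j\geq1$, let $\mathcal N_j$ be the set of $\psi\in\mathcal U$ for which there is $e\in C^0(B,\R^{n-1})$ such that $(\psi,e)$ is injective and
\begin{equation}\label{eq:modulus}
e(z)\neq e(z')\qquad\text{whenever }|y-y'|\geq1\text{ and }|\psi(z)|,|\psi(z')|\leq1/j.
\end{equation}
Every $(n+s-1)$-completable $\psi\in\mathcal U$ lies in some $\mathcal N_j$. Indeed, if a completion $e$ violated \eqref{eq:modulus} for every $j$, a limit of violating pairs would contradict the injectivity of $(\psi,e)$.

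\begin{proposition}\label{prop:nowhere}
Each $\mathcal N_j$ is nowhere dense in $C^0(B,\R^s)$.
\end{proposition}

\begin{proof}
\emph{Step 1: The perturbation.}
Let $\psi_0\in\mathcal U$ and $C\coloneqq3+\max_{\|v\|\leq3}|g(v)|$. Take any $\delta\in(0,\frac14]$ with $(C+3)\delta\leq1/j$. Let $\beta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define
\[
\Theta(z)\coloneqq(\psi_0(z)/\delta,\ y),\qquad
\psi_1\coloneqq\psi_0+\beta(|\psi_0|/\delta)\,(\delta\, g\circ\Theta-\psi_0).
\]
Then $\|\psi_1-\psi_0\|_\infty\leq C\delta$, and $\psi_1=\delta\, g\circ\Theta$ wherever $\|\Theta\|\leq2$. We show that no $\psi$ with
\begin{equation}\label{eq:close}
\|\psi-\psi_1\|_\infty<\min\{\delta,\ \delta\gamma/(2r)\}
\end{equation}
belongs to $\mathcal N_j$. As $\psi_0\in\mathcal U$ is arbitrary and $\delta$ is arbitrarily small, this proves the proposition. Suppose that $\psi\in\mathcal N_j$ satisfies \eqref{eq:close}, and let $e$ be as in the definition of $\mathcal N_j$.

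\emph{Step 2: An equivariant system without solutions.}
On $M\coloneqq B\times B\times\{u\in\R^s:|u|\leq r\}\subset\R^{2n+s}$, with points $(z,z',u)$, put
\[
w\coloneqq\frac{\Theta(z)-\Theta(z')}2,\qquad
\mu\coloneqq\frac{\Theta(z)+\Theta(z')}2,\qquad
\zeta\coloneqq\chi\cdot(\psi(z)-\psi(z'))+(1-\chi)u.
\]
Here $\chi\in[0,1]$ is a continuous function of $|w_y|$ that equals $1$ for $|w_y|\leq\frac12$ and $0$ for $|w_y|\geq1$. Consider
\[
F\coloneqq\big(\mu-A(w)u,\ \ \|w\|-1,\ \ \zeta,\ \ e(z)-e(z')\big)\in\R^n\times\R\times\R^s\times\R^{n-1}.
\]
Under $\sigma(z,z',u)\coloneqq(z',z,-u)$, the first two blocks are invariant and the last two change sign. Wherever the first two blocks vanish, \eqref{eq:small} gives
\begin{equation}\label{eq:blocks}
\Theta(z)=w+A(w)u,\qquad\Theta(z')=-w+A(w)u,\qquad\|\Theta(z)\|,\|\Theta(z')\|\leq\tfrac32,\qquad z\neq z'.
\end{equation}

At a zero of $F$ we would thus have $|\psi(z)|,|\psi(z')|\leq(C+3)\delta\leq1/j$ and $e(z)=e(z')$. By \eqref{eq:modulus}, this forces $|w_y|=|y-y'|/2<\frac12$. Hence $\chi=1$, and $\zeta=0$ means $\psi(z)=\psi(z')$. This contradicts the injectivity of $(\psi,e)$. So $F$ has no zero.

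\emph{Step 3: Deformation of the system.}
We deform $F$ equivariantly so that all zeros stay in $O\coloneqq\operatorname{int}M\setminus\{z=z'\}$, where $\sigma$ has no fixed point. As $M$ is compact, the zero set of the deformation is then a compact subset of $O\times[0,1]$. For $t\in[0,1]$ let
\[
\Theta_t(z)\coloneqq\big(((1-t)\psi_0(z)+tx)/\delta,\ y\big).
\]
Since $\psi_0\in\mathcal U$ and $\delta\leq\frac14$,
\begin{equation}\label{eq:boundary}
\|\Theta_t(z)\|\geq2\qquad\text{for }z\in\partial B.
\end{equation}

First replace $\zeta$ by $(1-t)\zeta+tu$. At a zero, $z$ and $z'$ are distinct interior points of $B$ by \eqref{eq:blocks} and \eqref{eq:boundary}. Suppose that $|u|=r$. If $\chi>0$, then $|w_y|<1$ and so $w\in\Sigma$. In this case \eqref{eq:positive}, \eqref{eq:close} and \eqref{eq:blocks} yield
\[
\langle u,\psi(z)-\psi(z')\rangle\geq\delta\gamma-2r\|\psi-\psi_1\|_\infty>0.
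\]
Hence $\langle u,\zeta\rangle>0$ for every value of $\chi$, and the third block cannot vanish. So all zeros lie in $O$.

Next, define $w_t$ and $\mu_t$ from $\Theta_t$ as above. Let $w^*\in\R^{n-1}$ denote $w$ without its first coordinate. Continue with the equivariant homotopy
\[
\big(\mu_t-(1-t)A(w_t)u,\ \ \|w_t\|-1,\ \ u,\ \ (1-t)(e(z)-e(z'))+t\,w_t^*\big).
\]
Its zeros satisfy $u=0$, $\Theta_t(z)=-\Theta_t(z')$ and $\|\Theta_t(z)\|=1$. They lie in $O$ by \eqref{eq:boundary}.

At $t=1$ the map $\Theta_1$ is linear and invertible. In the resulting linear coordinates $(\mu,w,u)$, the system is $(\mu,\|w\|-1,u,w^*)$. It has exactly two zeros in $M$, given by $z=-z'=\pm(\delta,0,\ldots,0)$ and $u=0$. Near them $\|w\|=|w_x|$, so it is a local diffeomorphism there. By Lemma~\ref{lem:parity}, $F$ has a zero, which contradicts Step 2.
\end{proof}

\subsection{Implications on Augmented Neural ODEs}

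\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\Psi^{s}$ denote the first $s$ components of $\Psi$. For $z_0\in\mathbb Q^n$, $a\in\mathbb Q^s$ and rational $\varrho>0$ with $z_0+\varrho B\subset\X$, define
\[
R:C^0(\X,\R^q)\to C^0(B,\R^s),\qquad(R\Psi)(z)\coloneqq\big(\Psi^{s}(z_0+\varrho z)-a\big)/\varrho.
\]
These are countably many continuous open surjections. By Proposition~\ref{prop:nowhere} and (B), a generic $\Psi$ satisfies $R\Psi\notin\mathcal N_j$ for all $R$ and $j$.

Let $K\subset\X$ be a closed ball with rational center and radius. The condition that $R\Psi\in\mathcal U$ for some $R$ with $z_0+\varrho B\subset K$ is open. It is also dense, since a small modification makes $\Psi^s(z_0+z)=a+x$ for $z$ near $0$ and suitable rational $z_0,a$. So a generic $\Psi$ satisfies this condition, and is non-degenerate on $K$, for every such $K$.

Let $\Psi$ have all these properties, and suppose that $\Psi|_{\mathcal O}\in\NODE_m(\mathcal O,\R^q)$ with $m<n+s$. Choose $K\subset\mathcal O$ and a corresponding $R$. By Lemma~\ref{lem:complete}, $\Psi|_K$ is $m$-completable. Counting its last $q-s$ components as part of the completion, we see that $R\Psi\in\mathcal U$ is $(n+s-1)$-completable. So $R\Psi$ lies in some $\mathcal N_j$, a contradiction. The last assertion follows from Example~\ref{ex:admissible} and $\mgen\leq n+q$.
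\end{proof}

The next consequence supplies the codimension needed in Section~\ref{sec:upper}.

\begin{lemma}\label{lem:codim}
Let $q\geq n\geq4$. If the $m$-completable maps are dense in $C^0([0,1]^n,\R^q)$, then $m\geq n+3$.
\end{lemma}

\begin{proof}
The pair $(n,3)$ is admissible, so we may take $s=3$. By rescaling and restriction, $m$-completable maps are dense in $C^0(B,\R^q)$. Given $\psi_0\in\mathcal U$, choose an $m$-completable map $(\psi,\psi',\psi'')$ close to $z\mapsto(\psi_0(z),y,0)$, with completion $e$. Then $\psi'(z)\neq\psi'(z')$ for $|y-y'|\geq1$. If $m\leq n+2$, the map $(\psi',\psi'',e)$ has at most $n-1$ components, and it shows that $\psi\in\mathcal N_1$. So $\mathcal N_1$ would be dense in $\mathcal U$, contrary to Proposition~\ref{prop:nowhere}.
\end{proof}

\section{Homeomorphisms and Continuous Vector Fields}\label{sec:flows}

Let $\mathcal H$ be the group of homeomorphisms $H$ of $\R^m$ with $\|H-\id\|_\infty<\infty$. We show that on compact sets its elements are time-$T$ maps. Two known results are needed.

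\begin{theorem}[Smoothing \citep{Mueller}]\label{th:smoothing}
A compactly supported homeomorphism of an open cube $Q$ of dimension $m\geq5$ is a uniform limit of compactly supported diffeomorphisms of $Q$.
\end{theorem}

M\"uller assumes that the homeomorphism is isotopic to a diffeomorphism. On a cube this always holds, by the Alexander trick.

\begin{theorem}[Fragmentation \citep{EK,Mann}]\label{th:fragmentation}
Let $E_1,\ldots,E_k$ be an open cover of a closed manifold. Every homeomorphism sufficiently close to the identity is a composition $g_1\circ\cdots\circ g_k$ of homeomorphisms with $\operatorname{supp}g_i\subset E_i$.
\end{theorem}

We also recall a classical squeezing argument.

\begin{lemma}\label{lem:squeeze}
On a given compact set $K$, every $H\in\mathcal H$ agrees with a compactly supported homeomorphism of $\R^m$.
\end{lemma}

\begin{proof}
Let $p$ be a radial homeomorphism of $\R^m$ onto a large open ball that fixes $K\cup H(K)$ pointwise. Since $H-\id$ is bounded, $|p(H(z))-p(z)|\to0$ as $|z|\to\infty$. Hence $pHp^{-1}$ extends by the identity.
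\end{proof}

\begin{proposition}[Flow Realization]\label{prop:flow}
Let $m\geq5$, $H\in\mathcal H$, and let $K\subset\R^m$ be compact. There is a bounded continuous vector field on $\R\times\R^m$, smooth for $t<T$ and zero for $t\geq T$, whose time-$T$ map is a homeomorphism of $\R^m$ that differs from $H$ on $K$ by a constant vector.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:squeeze}, we may assume that $K$ and $\operatorname{supp}H$ are compact subsets of an open cube of side length $L$. We regard $H$ as a homeomorphism of the flat torus $\mathbb T\coloneqq\R^m/L\mathbb Z^m$.

For $c>0$, let $\mathcal D_c$ be the set of time-one maps of smooth time-dependent vector fields on $\mathbb T$ with supremum norm less than $c$. After a change of time, such a field may be assumed to vanish near $t=0$ and $t=1$. Let $\mathcal C_c$ be the closure of $\mathcal D_c$ in the homeomorphism group of $\mathbb T$. Concatenating two fields on time intervals with lengths proportional to $c$ and $c'$ gives $\mathcal D_c\mathcal D_{c'}\subset\mathcal D_{c+c'}$. Hence also $\mathcal C_c\mathcal C_{c'}\subset\mathcal C_{c+c'}$.

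\emph{Step 1: A homeomorphism supported in a finite disjoint union of open cubes of Euclidean diameter $d$ lies in $\mathcal C_{2d}$.}
It preserves each cube. So it suffices to treat one cube $Q$, centered at $0$, by fields supported in $Q$. By Theorem~\ref{th:smoothing}, we may start with a compactly supported diffeomorphism $\varphi$ of $Q$.

Let $Q'\subset Q$ be a closed concentric cube containing $\operatorname{supp}\varphi$. Let $\beta:Q\to[0,1]$ be smooth, compactly supported and equal to $1$ on $Q'$. For $\kappa\in(0,1)$ and $\tau(t)\coloneqq1-(1-\kappa)t$, the field
\[
-(1-\kappa)\,\beta\big(z/\tau(t)\big)\,z/\tau(t)
\]
has norm less than $d/2$. Its time-one map $k_\kappa$ equals $z\mapsto\kappa z$ on $Q'$. Therefore $\varphi_\kappa\coloneqq k_\kappa\varphi k_\kappa^{-1}$ is the rescaled copy $z\mapsto\kappa\varphi(z/\kappa)$ of $\varphi$.

The map $\varphi_\kappa^{-1}\varphi=k_\kappa(\varphi^{-1}k_\kappa^{-1}\varphi)$ is smoothly isotopic to the identity with compact support in $Q$, and it tends to $\varphi$ as $\kappa\to0$. We may thus assume that $\varphi$ is the time-one map of a smooth field $v$ with compact support in $Q$. Choose $Q'$ anew so that it contains this support. Then $\varphi_\kappa$ is generated by $\kappa v(t,z/\kappa)$, whose norm is less than $d$ for small $\kappa$. Hence $\varphi=k_\kappa^{-1}\varphi_\kappa k_\kappa\in\mathcal D_{2d}$.

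\emph{Step 2: Each $\mathcal C_c$ is a neighborhood of the identity.}
Take the union of the open cubes of a fine grid on $\mathbb T$, and shift it by half the mesh in each subset of the coordinate directions. This gives an open cover by $2^m$ sets, each a disjoint union of cubes of arbitrarily small diameter $d$. By Theorem~\ref{th:fragmentation} and Step 1, $\mathcal C_{2^{m+1}d}$ is a neighborhood of the identity.

\emph{Step 3: Iteration.}
By Step 1, $H\in\mathcal C_{c_0}$ for some $c_0$. Put $c_j\coloneqq4^{-j}$ for $j\geq1$. By Step 2, we can choose inductively $g_j\in\mathcal D_{c_j}$ with
\[
H(g_j\cdots g_0)^{-1}\in\mathcal C_{c_{j+1}},\qquad j\geq0.
\]
Elements of $\mathcal C_c$ move points by at most $c$, so $g_j\cdots g_0\to H$ uniformly. Run the field of $g_j$ on the interval $[(1-2^{-j})T,(1-2^{-j-1})T]$. Its norm there is at most $2^{j+1}c_j/T$, which tends to $0$. Extended by zero outside $[0,T)$, the resulting field is continuous, and it is smooth for $t<T$.

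Lift it to a periodic field on $\R^m$. The time-$t$ maps are diffeomorphisms for $t<T$, and as $t\to T$ they converge uniformly to a continuous lift of $H$. This lift is the periodic extension of $H$ plus a lattice vector, and hence a homeomorphism. In particular, solutions are unique and distinct solutions never meet.
\end{proof}

\section{From Approximation to Exact Embedding}\label{sec:upper}

Let $D\subset\R^n$ be a closed cube and let $\iota(x)\coloneqq(x,0)\in\R^m$. Until the final proof we assume
\[
m\geq q>n,\qquad m\geq\max\{n+3,5\}.
\]
If completable maps converge, their completions need not converge to anything injective. We shall find a dense class of maps for which the completions can be chosen stably.

\subsection{Unknotting and Compression}

\begin{theorem}[Codimension Three \citep{Miller,Edwards}]\label{th:codim}
Let $G:D\to\R^m$ be continuous and injective, with $m\geq n+3$.
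\begin{itemize}
\item[(a)] $G$ is a uniform limit of PL embeddings.
\item[(b)] For every $\eps>0$ there is $\delta>0$ such that any two PL embeddings $G_1,G_2$ within distance $\delta$ of $G$ satisfy $G_2=k\circ G_1$ for a homeomorphism $k$ of $\R^m$ with $\|k-\id\|_\infty<\eps$.
\end{itemize}
\end{theorem}

\begin{theorem}[Multi-Compression {\citep[Section~4]{RS}}]\label{th:compression}
Let a closed $n$-manifold be smoothly embedded in $\R^q\times\R^l$, where $q>n$, with $l$ linearly independent normal vector fields. Then the embedding is a uniform limit of smooth embeddings whose projections to $\R^q$ are immersions.
\end{theorem}

We use Theorem~\ref{th:codim} in the following smooth form.

\begin{lemma}\label{lem:smooth}
\begin{itemize}
\item[(a)] Every smooth or PL embedding $D\to\R^m$ has the form $H\circ\iota$ with $H\in\mathcal H$.
\item[(b)] For every smooth embedding $G:D\to\R^m$ and $\eps>0$ there is $\delta>0$ such that each smooth embedding within distance $\delta$ of $G$ has the form $k\circ G$ with $k\in\mathcal H$ and $\|k-\id\|_\infty<\eps$.
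\end{itemize}
\end{lemma}

\begin{proof}
By the disc theorem \citep{Palais}, a smooth embedding of $D$ equals $\varphi\circ\iota$ for a diffeomorphism $\varphi$ of $\R^m$. By Whitehead's theorem on smooth triangulations \citep[\S10]{Munkres}, $\varphi$ is a uniform limit of PL homeomorphisms $\theta$. So the embedding is carried to the PL embedding $\theta\circ\iota$ by the arbitrarily small homeomorphism $\theta\varphi^{-1}$. Applied to both embeddings, this reduces (b) to Theorem~\ref{th:codim}(b). It also reduces (a) to the PL case.

Let $G$ be a PL embedding that is affine near the interior point $x_0$. The maps $x\mapsto G(x_0+t(x-x_0))$ join $G$ through PL embeddings to an affine embedding. As $m>n$, this is joined to $\iota$ through affine embeddings. By Theorem~\ref{th:codim}(b), the $\mathcal H$-orbit is locally constant along this path, and hence constant.
\end{proof}

\begin{definition}
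A smooth embedding $G=(\psi,e):D\to\R^q\times\R^{m-q}$ is \emph{compressed} if $\psi$ is an immersion. Let $\mathcal P\subset C^0(D,\R^q)$ be the set of first components $\psi$ of compressed embeddings.
\end{definition}

\begin{lemma}[Density]\label{lem:dense}
Every $m$-completable map $D\to\R^q$ lies in the closure of $\mathcal P$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:codim}(a), Lemma~\ref{lem:smooth}(a), Lemma~\ref{lem:squeeze} and Theorem~\ref{th:smoothing}, every continuous injection $D\to\R^m$ is a uniform limit of maps $\varphi\circ\iota$ with $\varphi$ a diffeomorphism of $\R^m$. Choose a smoothly embedded $n$-sphere $S\subset\R^{n+1}\subset\R^m$ containing $\iota(D)$. The normal bundle of $\varphi(S)$ is trivial of rank $m-n>m-q$. Apply Theorem~\ref{th:compression} to $\varphi|_S$ and restrict to $\iota(D)$. If $m=q$, this last step is unnecessary.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
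Let $G=(\psi,e)$ be compressed and $\eps>0$. There is $\delta>0$ such that every $\psi'\in\mathcal P$ with $\|\psi'-\psi\|_\infty<\delta$ is the first component of a compressed embedding $G'$ with $\|G'-G\|_\infty<\eps$.
\end{lemma}

\begin{proof}
Extend $G$ smoothly to a slightly larger cube, and choose a smooth normal frame $\nu_1,\ldots,\nu_{q-n}$ for the immersion $\psi$. For $v\in\R^{q-n}$ and $u\in\R^{m-q}$ define
\[
\tau(x,v)\coloneqq\psi(x)+\sum_iv_i\nu_i(x),\qquad\Lambda(x,v,u)\coloneqq\big(\tau(x,v),\ e(x)+u\big).
\]
Both maps have invertible derivative along $D\times\{0\}$. Since $\Lambda(x,0,0)=G(x)$ is injective on the compact set $D$, the map $\Lambda$ is a smooth embedding of a neighborhood $V$ of $D\times\{0\}$.

By the inverse function theorem and compactness, there are $c,C,\delta_0>0$ with $C\delta_0<c/2$ and the following property for all $x\in D$. The map $\tau$ is a smooth embedding of the ball of radius $c$ around $(x,0)$, and each $\xi$ with $|\xi-\psi(x)|<\delta_0$ has a preimage within distance $C|\xi-\psi(x)|$ of $(x,0)$.

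Let $\delta\leq\delta_0$, let $(\psi',e')$ be compressed with $\|\psi'-\psi\|_\infty<\delta$, and let $\omega(x)$ be this preimage of $\psi'(x)$. By local uniqueness, $\omega$ is smooth. It satisfies $\tau\circ\omega=\psi'$ and $|\omega(x)-(x,0)|\leq C\delta$. For every $\kappa>0$, the map $(\omega,\kappa e')$ is a smooth embedding, because $(\tau\circ\omega,e')$ is one. Choose first $\delta$, depending only on $G$ and $\eps$, and then $\kappa$ sufficiently small. Then $(\omega,\kappa e')$ takes values in $V$, and
\[
G'\coloneqq\Lambda\circ(\omega,\kappa e')
\]
is a smooth embedding within distance $\eps$ of $G$. Its first component is $\psi'$.
\end{proof}

\subsection{Implications on Augmented Neural ODEs}

Let $\pi:\R^m\to\R^q$ be the projection onto the first $q$ coordinates.

\begin{proposition}\label{prop:residual}
If the $m$-completable maps are dense in $C^0(D,\R^q)$, then the set
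$\mathcal E\coloneqq\{\pi\circ H\circ\iota|_D:H\in\mathcal H\}$
is residual in $C^0(D,\R^q)$.
\end{proposition}

\begin{proof}
In the Banach-Mazur game, two players alternately choose non-empty open sets $\mathcal V_1\supset\mathcal W_1\supset\mathcal V_2\supset\cdots$. The set $\mathcal E$ is residual if the second player can force $\bigcap_j\mathcal W_j\subset\mathcal E$ \citep[Theorem~8.33]{Kechris}. The homeomorphism group of $\R^m$ is Polish in the compact-open topology, and we fix a compatible complete metric $d$ on it. By Lemma~\ref{lem:dense}, $\mathcal P$ is dense.

Given $\mathcal V_j$, the second player selects a compressed embedding $G_j=H_j\circ\iota$ with $H_j\in\mathcal H$ and $\psi_j\coloneqq\pi\circ G_j\in\mathcal V_j$. For $j=1$ this is possible by Lemma~\ref{lem:smooth}(a). Having selected $G_j$, choose $\eps_j\in(0,2^{-j}]$ such that
\[
k\in\mathcal H,\ \|k-\id\|_\infty<\eps_j\qquad\Longrightarrow\qquad d(kH_j,H_j)<2^{-j}.
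\]
By Lemma~\ref{lem:smooth}(b) and Lemma~\ref{lem:stable}, there is an open ball $\mathcal W_j\subset\mathcal V_j$ around $\psi_j$, of radius at most $2^{-j}$, with the following property. Every element of $\mathcal P\cap\mathcal W_j$ is the first component of a compressed embedding $k\circ G_j$ with $k\in\mathcal H$ and $\|k-\id\|_\infty<\eps_j$. The second player plays $\mathcal W_j$. The reply $\mathcal V_{j+1}$ meets $\mathcal P$, so the next selection can be made with $H_{j+1}=kH_j$ for such a $k$.

The sequence $H_j$ is Cauchy for $d$, so it converges to a homeomorphism $H$. Since $\sum_j\eps_j<\infty$, we have $H\in\mathcal H$. Any element of $\bigcap_j\mathcal W_j$ equals $\lim_j\psi_j=\pi\circ H\circ\iota|_D$ and thus lies in $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By rescaling, (ii) holds for one cube if and only if it holds for all cubes. Since non-degeneracy is open and dense, Lemma~\ref{lem:complete} applied to a cube in $\X$ shows that (i) implies (ii). Since residual sets are dense, (iii) implies (i).

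Assume (ii). Then $m\geq q$, and $m\geq\max\{n+3,5\}$ holds by hypothesis or by Lemma~\ref{lem:codim}. Let $K\subset\X$ be compact and let $D$ be a cube containing $K$. By Proposition~\ref{prop:flow}, every element of $\mathcal E$ is the restriction of a neural ODE on $\R^n$ with a vector field of the stated kind. Its input layer is $\iota$, and its output layer is $\pi$ plus a constant.

By Proposition~\ref{prop:residual} and (B), the restrictions to $K$ of the elements of $\mathcal E$ form a residual subset of $C^0(K,\R^q)$. By (B) again, the maps $\Psi\in C^0(\X,\R^q)$ with $\Psi|_K$ in this subset form a residual set. Intersecting over a countable compact exhaustion of $\X$ gives (iii).
\end{proof}

\begin{remark}
Let $q>n\geq4$. By Lemmas~\ref{lem:codim} and~\ref{lem:dense}, condition (ii) is unchanged if only smooth embeddings are allowed. By the characterization of \citet{Hwang2025a}, $\mgen(n,q)$ is therefore also the minimal width of leaky ReLU networks for uniform approximation.
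\end{remark}

\section{Conclusion and Outlook}

The dimension $n+q$ of the universal embedding theorem is always needed in the worst case, but its role for generic continuous targets depends on the ratio of $q$ to $n$. For $n\geq2q-2$, a generic target needs all $n+q$ dimensions on every open set. For $q>n\geq4$, exact representation of generic targets on compact sets needs no more dimensions than approximation, and hence at most $\max\{2n+1,q\}$.

Some questions are not settled here. For $n/2+1<q\leq2n$ we do not determine the numerical value of $\mgen(n,q)$ in general, although for $q>n\geq4$ we reduce it to the minimal width problem. We do not decide whether $\mgen$ can exceed $\mapp$ when $q\leq n$, where the compression theorem does not apply, or in the low-dimensional cases excluded from Theorem~\ref{th:upper}. Finally, the vector fields in that theorem depend on time and on the compact set. It would be interesting to know when one autonomous vector field suffices.

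\begin{thebibliography}{99}\small

\bibitem[Akhmetiev and Melikhov(2017)]{AM}
P.~M. Akhmetiev and S.~A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520, 2017.

\bibitem[Chen et~al.(2018)]{Chen2018}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.

\bibitem[Chu and Weinkove(2026)]{CW}
B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

\bibitem[Dupont et~al.(2019)]{Dupont2019}
E.~Dupont, A.~Doucet, and Y.~W. Teh. Augmented neural ODEs. \emph{NeurIPS}, 2019.

\bibitem[Edwards(1975)]{Edwards}
R.~D. Edwards. The equivalence of close piecewise linear embeddings. \emph{General Topology Appl.}, 5, 1975.

\bibitem[Edwards and Kirby(1971)]{EK}
R.~D. Edwards and R.~C. Kirby. Deformations of spaces of imbeddings. \emph{Ann. of Math.}, 93, 1971.

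\bibitem[Hirsch(1976)]{Hirsch}
M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[Hwang(2025a)]{Hwang2025a}
G.~Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. \emph{NeurIPS}, 2025. arXiv:2308.15873.

\bibitem[Hwang(2025b)]{Hwang2025b}
G.~Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. \emph{NeurIPS}, 2025.

\bibitem[Kechris(1995)]{Kechris}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kim et~al.(2024)]{Kim2024}
N.~Kim, C.~Min, and S.~Park. Minimum width for universal approximation using ReLU networks on compact domain. \emph{ICLR}, 2024.

\bibitem[Kuehn and Kuntz(2023)]{KK}
C.~Kuehn and S.-V. Kuntz. Embedding capabilities of neural ODEs. arXiv:2308.01213, 2023. Version of November 2026.

\bibitem[Mann(2016)]{Mann}
K.~Mann. Automatic continuity for homeomorphism groups and applications. \emph{Geom. Topol.}, 20, 2016. Proposition~2.3.

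\bibitem[Melikhov(2017)]{Melikhov2017}
S.~A. Melikhov. Lifting generic maps to embeddings. The double point obstruction. arXiv:1711.03518, 2017.

\bibitem[Miller(1972)]{Miller}
R.~T. Miller. Approximating codimension 3 embeddings. \emph{Ann. of Math.}, 95, 1972.

\bibitem[M\"uller(2014)]{Mueller}
S.~M\"uller. Uniform approximation of homeomorphisms by diffeomorphisms. \emph{Topology Appl.}, 178, 2014. arXiv:0901.1002.

\bibitem[Munkres(1966)]{Munkres}
J.~R. Munkres. \emph{Elementary Differential Topology}. Princeton University Press, 1966.

\bibitem[Palais(1960)]{Palais}
R.~S. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.}, 11, 1960.

\bibitem[Phillips(1967)]{Phillips}
A.~Phillips. Submersions of open manifolds. \emph{Topology}, 6, 1967.

\bibitem[Rourke and Sanderson(2001)]{RS}
C.~Rourke and B.~Sanderson. The compression theorem I. \emph{Geom. Topol.}, 5:399--429, 2001.

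\bibitem[Whitney(1944)]{Whitney}
H.~Whitney. The singularities of a smooth $n$-manifold in $(2n-1)$-space. \emph{Ann. of Math.}, 45, 1944.

\bibitem[Zhang et~al.(2020)]{Zhang2020}
H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz. Approximation capabilities of neural ODEs and invertible residual networks. \emph{ICML}, 2020.

\end{thebibliography}
\end{document}
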